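# Decidability without Controllability in Manipulation Planning with Regular Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a robot that rearranges objects by alternating free motions with motions in contact. Each kind of contact conserves given semi-algebraic quantities, and the objects can be released at any time. The known general decision procedures for such problems assume some form of controllability or accessibility. This paper shows that no such assumption is needed when the contacts are *regular*: roughly, the placements of the objects form a manifold, contacts and passages survive small displacements, and the conserved quantities are analytic of constant rank. Reachability is then a semi-algebraic relation, computable in doubly exponential time, and in polynomial time in fixed dimension. Regularity cannot simply be dropped. If the objects may slide in exact contact with each other and with semi-algebraic obstacles, planning is undecidable already for a translating square robot that moves two polygons, one at a time.

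## I. Introduction

Planning the motion of a robot among fixed obstacles amounts to computing the connected components of a semi-algebraic set [1]. When the robot can also displace objects, connectivity is no longer enough. An object moves only while it is held, and the number of regrasps has no a priori bound.

Exact algorithms were first given for discrete grasps [2], [3], and then for continuous grasps of one object amidst polygonal obstacles [4]. Vendittelli, Laumond and Mishra treated three disks [5] and proposed a decision procedure for any number of objects and for general stratified systems [6]. Its first step is to verify stratified controllability [7], and they draw no conclusion when this test fails. Deshpande, Kaelbling and Lozano-Pérez [8] compute reachable sets under a controllability criterion, which they establish for a class of open domains. Vega-Brown and Roy [9] give a polynomial-space procedure under uniform stratified accessibility. They also show that planning with arbitrary semi-algebraic constraints is undecidable.

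In this paper we prove that planning is decidable for every system satisfying the regularity conditions of Sect. II (Theorem 1). These conditions say nothing about the directions in which the objects can be moved. The robot may have fewer degrees of freedom than the object it holds, and the reachable sets may be curved and of different dimensions. The procedure finds these sets. Its running time is doubly exponential, so it does not improve the bound of [9] where that applies.

We then show that controllability alone does not give decidability. In the planar model of [6], which allows semi-algebraic obstacles and contacts between objects and obstacles, planning is undecidable for two objects carried one at a time (Theorem 2). The decidability claim of [6] therefore cannot hold for all the scenes that model admits. That paper sets aside certain singularities of the contact strata, and Theorem 2 shows that some exclusion is unavoidable. The result on disks [5] is not contradicted.

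Several ingredients are borrowed. Manipulation graphs come from [3], [4], [6], and the description of contacts by modes is standard [10]. Transporting pieces of a reachable set along trajectories is the idea of Sussmann's orbit theorem [11], and our use of analytic continuation follows Nagano [12]. Repeated sweeping was used to prove the local algebraicity of orbits in CR geometry [13], [14]. The new step is global: each reachable set is recovered exactly from an algebraic set enclosing it and from the reachable sets of smaller dimension.

Section II states the problem. Section III describes the reachable sets, and Sect. IV derives the decision procedure. Section V identifies regular systems, Sect. VI proves undecidability, and Sect. VII concludes.

## II. Problem formulation

We use the standard properties of semi-algebraic sets [15]. A *Nash* manifold or map is one that is both semi-algebraic and real analytic. Submanifolds are embedded.

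### A. Configuration space

The admissible configurations form a semi-algebraic set $F\subset\mathbb R^d$. Let $p:\mathbb R^d\to\mathbb R^e$ be the projection onto the coordinates of the objects. We call $p(q)$ the *placement* of $q$, and assume that $p(F)$ lies in a Nash manifold $B\subset\mathbb R^e$. Closures of subsets of $F$ are taken in $F$.

There are finitely many *modes* $(S_i,f_i)$. Here $S_i\subset F$ is a Nash manifold, typically a contact stratum, and $f_i:S_i\to\mathbb R^d$ is a Nash map listing the quantities conserved in that mode. For a rigid grasp these are the grasp itself and the poses of the objects not held.

### B. Manipulation paths

There are two types of feasible motion:

- a *transit path* is a continuous path in $F$ along which $p$ is constant;
- a *transfer path* is a continuous path in some $S_i$ along which $f_i$ is constant.

A *manipulation path* is a finite concatenation of these. We write $q\sim q'$ if one joins $q$ to $q'$. The equivalence class $\mathcal O(q)$ is the *orbit* of $q$.

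### C. Regular systems

The system is *regular* if the following conditions hold.

- **(H1)** The map $p:F\to B$ is open.
- **(H2)** Each $q\in F$ has an open neighborhood $N_q$ in $F$ such that any two points of $N_q$ with the same placement are joined by a transit path.
- **(H3)** On each $S_i$, the map $p$ is a submersion to $B$ and $f_i$ has constant rank.

Thus a small displacement of the objects leaves room for the robot, does not cut its passages, and does not destroy a grasp.

### D. The manipulation planning problem

The sets $F$, $B$, $S_i$ and the graphs of the $f_i$ are given by quantifier-free formulas with integer coefficients. Let $L\ge2$ bound their total length and their degrees.

*Manipulation Planning Problem.* Given $q_s,q_g\in F$ with algebraic coordinates, decide whether $q_s\sim q_g$.

## III. Reachable sets of the manipulation system

In this section and the next, the system is regular.

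### A. Elementary steps

We first break transfer paths into motions along semi-algebraic curves. For $I\subset\{1,\dots,d\}$, let $s_I$ be the corresponding coordinates of $s$. For $g=p$ or $g=f_i$, call $s\in S_i$ *$(g,I)$-isolated* if it is an isolated point of
$$\{r\in S_i: g(r)=g(s),\ r_I=s_I\}.$$

For $\lambda\in\mathbb R^d$, let $D_\lambda\subset B\times B$ consist of the pairs $(p(s),p(s'))$ such that, for some $i$, $J$, $I$ and $\ell\in I$:

- $s\in S_i$ is $(p,J)$-isolated and $s_J=\lambda_J$;
- $s'\in S_i$ is $(f_i,I)$-isolated, $f_i(s')=f_i(s)$, and $s'_{I\setminus\{\ell\}}=s_{I\setminus\{\ell\}}$.

This is a semi-algebraic family of relations. Given $\lambda$ and $p(s)$, there are finitely many choices of $s$. Given $s$ and $s'_\ell$, there are finitely many choices of $s'$. Hence the image of a semi-algebraic set $Z$ satisfies
$$\dim D_\lambda(Z)\le\dim Z+1. \tag{1}$$

A *step* from $s$ to $s'$ in a mode $(S,f)$ is an analytic map $\psi:T\times V\to S$, where $T\ni0$ is an open interval and $V$ is an open neighborhood of $p(s)$ in $B$. With $\varphi=p\circ\psi$, we require:

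1. $\psi(0,p(s))=s$, and $\psi(\tau,p(s))=s'$ for some $\tau\in T$;
2. $f(\psi(t,b))$ does not depend on $t$;
3. $\varphi(0,\cdot)$ is the identity, and every $\varphi(t,\cdot)$ is a local diffeomorphism;
4. $(b,\varphi(t,b))\in D_s$ for all $t$ and $b$.

**Lemma 1.** *The endpoints of a transfer path are joined by a finite chain of steps.*

*Proof.* Fix $s_0\in S$. By (H3), there is a set $J$ such that $s\mapsto(p(s),s_J)$ is a local diffeomorphism at $s_0$. By the rank theorem, there are a subfamily $u$ of the components of $f$ and a set $I$ such that $(u,s_I)$ is a chart at $s_0$ in which $f$ depends only on $u$. Take a box $U$ around $s_0$ in this chart on which $(p,s_J)$ is a diffeomorphism onto its image. Its points are $(p,J)$-isolated and $(f,I)$-isolated.

Let $s,s'\in U$ differ only in the chart coordinate $\ell\in I$, by an amount $\tau$. To define $\psi(t,b)$, take the point of $U$ with placement $b$ and $J$-coordinates $s_J$, and add $t$ to its chart coordinate $\ell$.

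The derivative of $\varphi(t,\cdot)$ at $p(s)$ is continuous in $(s,t)$ and is the identity for $t=0$. So if $s,s'$ lie in a small enough box $U'\subset U$ around $s_0$, it is invertible for all $t$ between $0$ and $\tau$. Taking $T$ slightly larger than this segment and $V$ small gives a step.

Two points of $U'$ with the same value of $f$ are joined by at most $|I|$ such steps. Compactness of the path completes the proof. ∎

### B. Transport along manipulation paths

**Lemma 2.** *If $q\sim q'$, there is a germ of analytic diffeomorphism $h:(B,p(q))\to(B,p(q'))$ such that $r\sim r'$ whenever $r,r'\in F$ are close enough to $q,q'$ and $p(r')=h(p(r))$. For a transit path one can take $h=\mathrm{id}$. The closure of an orbit is a union of orbits.*

*Proof.* The property is preserved under concatenation, because (H1) supplies an intermediate configuration with the required placement. A transit path can be subdivided so that consecutive points lie in a common neighborhood from (H2), and then $h=\mathrm{id}$ works. For a step take $h=\varphi(\tau,\cdot)$. Using (H2) at both ends,
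$$r\sim\psi(0,p(r))\sim\psi(\tau,p(r))\sim r'.$$
Lemma 1 now gives the first assertion.

Suppose that $q\in\overline{\mathcal O}$ and $q\sim q'$. For $r\in\mathcal O$ close enough to $q$, (H1) gives a point with placement $h(p(r))$ in any prescribed small neighborhood of $q'$. That point is in $\mathcal O$, so $q'\in\overline{\mathcal O}$. ∎

A *$k$-patch at $q$* is a $k$-dimensional analytic submanifold $P\subset B$ through $p(q)$ such that every $r\in F$ near $q$ with $p(r)\in P$ belongs to $\mathcal O(q)$. We freely shrink patches around $p(q)$. They have three properties.

- **(P1)** After shrinking, $P\subset p(\mathcal O(q))$. This follows from (H1).
- **(P2)** If a continuous section of $p$ over an analytic submanifold $P$ takes values in one orbit, then $P$ is a patch at each of these values. This follows from (H2). In particular, $\{p(q)\}$ is a $0$-patch at $q$.
- **(P3)** The germ $h$ of Lemma 2 maps patches at $q$ to patches at $q'$. Indeed, if $r'$ is near $q'$ and lies over $h(P)$, then (H1) gives $r$ near $q$ over $h^{-1}(p(r'))\in P$, and $r'\sim r\sim q$.

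The *rank* of $q$ is the largest dimension of a patch at $q$. By (P3), it is constant on each orbit. By (P1), it is at most the dimension of any semi-algebraic set containing $p(\mathcal O(q))$. Let $F_{<j}$ be the set of configurations of rank less than $j$.

### C. Enclosing an orbit in an algebraic set

Let $A_\theta\subset\mathbb R^e$ be a semi-algebraic family of sets of dimension at most $k$. We can compute a semi-algebraic family of real algebraic sets of dimension at most $k$ containing them, as follows.

For each set $I$ of $k+1$ coordinates, describe the projection of $A_\theta$ to these coordinates by a quantifier-free formula in polynomials $g(\theta,z_I)$. The projection has empty interior. Each of its points is therefore a zero of some $g(\theta,\cdot)$ that is not identically zero, since otherwise all signs would be constant near that point. Hence
$$\bigcap_{|I|=k+1}\ \bigcup_{g(\theta,\cdot)\not\equiv0}\{z:g(\theta,z_I)=0\} \tag{2}$$
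contains $A_\theta$. This set is algebraic for each $\theta$. It has dimension at most $k$, because all its projections to $k+1$ coordinates have empty interior. For $k=e$ it is $\mathbb R^e$.

From now on let $\theta=(b_0,\lambda_1,\dots,\lambda_e)\in\mathbb R^e\times(\mathbb R^d)^e$. Put $Z_0(\theta)=\{b_0\}$. For $1\le k\le e$, let $Z_k(\theta)$ be the set (2) for the family $D_{\lambda_k}(Z_{k-1}(\theta))$, which has dimension at most $k$ by (1). Note that $Z_k$ depends only on $b_0,\lambda_1,\dots,\lambda_k$.

**Lemma 3.** *For every orbit $\mathcal O$ of rank $j$, there is a $\theta$ with $p(\mathcal O)\subset Z_j(\theta)$.*

*Proof.* Choose $b_0\in p(\mathcal O)$. Suppose that $\lambda_1,\dots,\lambda_k$ have been chosen so that $Z_k$ contains a $k$-patch at some point of $\mathcal O$. This holds for $k=0$. If some $D_\lambda(Z_k)$ contains a $(k+1)$-patch at a point of $\mathcal O$, set $\lambda_{k+1}=\lambda$ and continue. The process stops at some $k\le e$.

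Let $G$ be the nonempty set of points of $\mathcal O$ having a $k$-patch contained in $Z_k$. By (P3), it is invariant under transit paths. Consider a step from $s\in G$ to $s'$, and a connected $k$-patch $P\subset Z_k\cap V$ at $s$. For $P$ small we have $\psi(\{0\}\times P)\subset\mathcal O$, and therefore $\psi(T\times P)\subset\mathcal O$.

The restriction of $\varphi$ to $T\times P$ has rank at least $k$ everywhere. Suppose it has rank $k+1$ somewhere. It then embeds a neighborhood of that point as a submanifold of $B$ contained in $D_s(Z_k)$. Over this submanifold, $\psi\circ\varphi^{-1}$ is a section with values in $\mathcal O$. By (P2) we have a $(k+1)$-patch, and the process would not have stopped.

So the rank is constantly $k$. The fibers of the restriction are curves transverse to $\{0\}\times P$, and thus $\varphi(t,b)\in P$ for $(t,b)\in T\times P$ near $(0,p(s))$. If a polynomial $g$ vanishes on $Z_k$, the analytic function $g\circ\varphi$ vanishes near this point, and hence on the connected manifold $T\times P$. Therefore $\varphi(\tau,P)\subset Z_k$, and $s'\in G$ by (P3).

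By Lemma 1, $G=\mathcal O$, so $p(\mathcal O)\subset Z_k$. The orbit has a $k$-patch and $\dim Z_k\le k$, so $k=j$. ∎

### D. Recovering the orbit

**Lemma 4.** *Let $\mathcal O$ have rank $j$, and let $Z\supset p(\mathcal O)$ be a closed semi-algebraic set of dimension at most $j$. Let $Z^\circ$ be a semi-algebraic open subset of $Z$ that is a topological $j$-manifold, with $\dim(Z\setminus Z^\circ)<j$. Put*
$$Y=\{q\in F:p(q)\in Z^\circ\}\setminus F_{<j}.$$
*Then $\mathcal O\cap Y$ is open and closed in $Y$, and*
$$\mathcal O=\overline{\mathcal O\cap Y}\setminus F_{<j}. \tag{3}$$

*Proof.* Let $q\in\overline{\mathcal O}\setminus F_{<j}$. By Lemma 2, $\mathcal O(q)\subset\overline{\mathcal O}\subset p^{-1}(Z)$. By (P1), $q$ has a $j$-patch $P\subset Z$. This has two consequences.

(a) Suppose that $q\in Y$. By invariance of domain, $P$ contains a neighborhood of $p(q)$ in $Z$. So $\mathcal O(q)$ contains a neighborhood of $q$ in $F\cap p^{-1}(Z)$. This neighborhood meets $\mathcal O$, whence $q\in\mathcal O$. It follows that $\overline{\mathcal O}\cap Y=\mathcal O\cap Y$, and that this set is open in $Y$.

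(b) In all cases $P\cap Z^\circ$ is dense in $P$, because $\dim(Z\setminus Z^\circ)<j$. By (H1), there are configurations over $P\cap Z^\circ$ arbitrarily near $q$. They belong to $\mathcal O(q)$, and hence to $Y$. So $q\in\overline{\mathcal O(q)\cap Y}$.

Applying (b) to $q\in\mathcal O$ gives one inclusion in (3). Conversely, let $q$ belong to the right-hand side. By (b), $\mathcal O(q)$ meets $\overline{\mathcal O}\cap Y$, which equals $\mathcal O\cap Y$ by (a). Hence $q\in\mathcal O$. ∎

## IV. Building the manipulation graph

Lemma 4 describes the orbits of rank $j$ in terms of those of smaller rank. We therefore build one family of manipulation graphs for each rank.

We use the following result [16], [15]. For formulas in $v$ variables with length and degrees at most $N$, one can eliminate quantifiers in time $N^{2^{O(v)}}$. Within the same bound one can compute an adapted cylindrical decomposition, with formulas for its cells. If the parameters are ordered first, fixing their values gives a decomposition of the remaining space into cells homeomorphic to open cubes. Closure and dimension for fixed parameter values are first-order definable.

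Suppose that a graph on these cells has each arc specified by a first-order condition on the parameters. Eliminate quantifiers in these conditions, decompose the parameter space so that the graph is constant over each piece, and search each of the resulting graphs. This yields a formula saying that two points lie in the same component of the graph.

As a first application, decompose the fibers of $p|_F$ and of the $f_i$, and join two cells when one meets the closure of the other. This gives the connected components of the fibers, which are path-connected. We obtain a formula for the relation $E$ of being joined by a single transit or transfer path.

Now suppose that a formula for $F_{<j}$ is known, starting from $F_{<0}=\emptyset$. Perform the following operations with $\theta$ as a parameter.

1. Decompose $Z=Z_j(\theta)$ into cells. Let $Z^\circ$ be the union of the sets $C\setminus\overline{Z\setminus C}$ over the $j$-dimensional cells $C$. It is a $j$-manifold and is open in $Z$. Its complement in $Z$ is covered by smaller cells and frontiers of cells, so it has dimension less than $j$.
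2. Decompose into cells the set $Y$ defined in Lemma 4.
3. Decompose $F$ compatibly with $F_{<j}$ and with the closures of the cells of $Y$. The resulting cells are the nodes of the *manipulation graph* $G_j(\theta)$. Two nodes are adjacent if they contain points related by $E$.
4. Let $A_j(\theta,q)$ be the union of the nodes in the component containing $q$.

The set $A_j(\theta,q)$ is invariant under $E$, so it always contains $\mathcal O(q)$.

Let $q$ have rank $j$, and take $\theta$ from Lemma 3. The cells of $Y$ are connected, so $\mathcal O(q)\cap Y$ is a union of such cells by Lemma 4. By (3), $\mathcal O(q)$ is a union of nodes. No arc leaves this union. Hence
$$A_j(\theta,q)=\mathcal O(q)\quad\text{for this }\theta, \tag{4}$$
and in particular $\dim p(A_j(\theta,q))\le j$.

If instead $q$ has rank greater than $j$, then $\dim p(A_j(\theta,q))>j$ for every $\theta$. Therefore
$$F_{<j+1}=F_{<j}\cup\{q\in F:\exists\theta\ \dim p(A_j(\theta,q))\le j\}.$$
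This is the formula needed for the next rank. We continue up to $j=e$, and obtain the following.

**Theorem 1.** *In a regular system, two configurations are joined by a manipulation path if and only if they lie in the same component of $G_j(\theta)$ for every $j\le e$ and every $\theta$. The relation $\sim$ is semi-algebraic, and a quantifier-free formula for it can be computed in time*
$$L^{2^{O(d^3)}}.$$
*In particular, the Manipulation Planning Problem is decidable for regular systems, in polynomial time when $d$ is fixed.*

*Proof.* Every $A_j(\theta,q)$ contains $\mathcal O(q)$, and one of them equals it by (4). This proves the equivalence. Eliminating $\theta$ gives the formula.

The construction of $E$, the $D_\lambda$, the $Z_k$ and the graphs takes $O(d)$ successive rounds of elimination and decomposition. Subformulas belonging to different cells, modes or coordinate subsets are treated separately, so each operation involves $O(d^2)$ variables. A round thus takes data of size $N$ to data of size $N^{2^{O(d^2)}}$, within a time bound of the same form. Composing the rounds gives the stated bound. ∎

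### A. Example: orbits of two different ranks

Let $F=B=\mathbb R^2\setminus\{0\}$ and $p=\mathrm{id}$. The first mode is available everywhere and conserves $x^2+y^2$. The second is available in the open unit disk centered at $(3,0)$ and conserves $y$.

The stage $j=1$ finds the circles of radius at most $2$ or at least $4$. The stage $j=2$ finds the remaining annulus, which is a single orbit. Near $(-3,0)$ this orbit is open, although all small motions stay on one circle. Thus even the dimension of an orbit cannot be read from the motions available near the start.

## V. Generality of the approach

Conditions (H1) and (H2) hold whenever $F$ is locally a product. By this we mean that each point has a neighborhood homeomorphic to $V\times W$, with $V$ open in $B$, $W$ path-connected, and $p$ corresponding to the first projection. We give two cases.

### A. Translating bodies of arbitrary shape

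Let the robot and the objects be compact semi-algebraic sets translating among closed semi-algebraic obstacles. Require all bodies to be disjoint, except that the robot may touch one object at a time. Then $B$ can be taken open.

Near a contact with object $i$, the set $F$ is defined by a condition on the relative position $q_R-q_i$ alone. Semi-algebraic sets are locally path-connected, so $F$ is locally a product.

Partition the touching relative positions into finitely many Nash manifolds. Each gives a mode with $f=(q_R-q_i,(q_l)_{l\ne i})$. In the coordinates $(q_R-q_i,p(q))$, both $p$ and $f$ are projections, so (H3) holds. The shapes need not be smooth.

### B. Stratified systems with several contacts

Consider a stratified space in the style of [7], given as $F=\{\Phi_1\ge0,\dots,\Phi_r\ge0\}$ in a Nash manifold $M$, with Nash functions $\Phi_i$ and $p(M)\subset B$. Assume that, at each point of $F$, the map formed by $p$ and the vanishing $\Phi_i$ is a submersion. This says that the robot can open each contact independently while the objects rest.

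Then $F$ is locally a product, and $p$ is a submersion on each stratum $S_\Sigma$, where exactly the $\Phi_i$ with $i\in\Sigma$ vanish. Theorem 1 therefore applies to *any* Nash maps of constant rank on the strata. This includes rigid grasps by one or several articulated arms, however few joints they have.

One may wish to allow additional contacts during a transfer. The following reduction property shows that this changes nothing.

**Proposition 1.** *In this setting, let $(S_\Sigma,f)$ be a mode. Suppose that $f$ extends, as a Nash map of constant rank, to a neighborhood $S'$ of $F\cap\{\Phi_i=0,\ i\in\Sigma\}$ in $\{\Phi_i=0,\ i\in\Sigma\}$. Then the endpoints of any path in $S'\cap F$ with $f$ constant are joined by a manipulation path.*

*Proof.* Let $q$ lie on the path, and let $P$ be a patch of maximal dimension at $q$. Let $X$ be a small connected neighborhood of $q$ in the analytic manifold $S'\cap p^{-1}(P)$. Then $X\cap F\subset\mathcal O(q)$, and $P$ is a patch at each point of $X\cap F$. The set $X\cap S_\Sigma$ is open in $X$. It is nonempty, since the additional contacts can be opened with $p$ fixed.

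Take $s\in X\cap S_\Sigma$. As in Lemma 3, maximality of $P$ forces $\partial_t\varphi(0,p(s))$ to be tangent to $P$ for every step from $s$. The initial velocities of the steps constructed in Lemma 1 span $\ker df(s)$. Hence $\ker df\subset TX$ on $X\cap S_\Sigma$, and by analyticity on all of $X$.

The fiber of $f$ through $q$ thus lies locally in $X$. So the orbit is locally constant along the path. ∎

## VI. Limits of the approach

We now turn to the planar model of [6]. All bodies translate and no two may overlap. The robot may not touch the fixed obstacles, but all other contacts are allowed. The robot carries one touched object at a time.

### A. An undecidable problem on a curve

By Minsky's theorem [17], there is a program with one register $N\ge1$ for which it is undecidable whether a given initial value leads to halting with $N=1$. Its instructions either multiply $N$ by $\mu\in\{2,3\}$, or branch on whether $\mu$ divides $N$ and divide if it does.

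We simulate it with one real number, adapting an idea of Kurganskyy, Potapov and Sancho-Caparrini [18]. Store $x=2^{-N}$. Multiplication and division become $x\mapsto x^\mu$ and $x\mapsto x^{1/\mu}$ on $[0,1/2]$.

To test divisibility, apply $x\mapsto y=x+x^2$ on $[0,1/2]$ and enter a cycle of $\mu$ states. In each of these states:

- if $y\in[0,3/8]$, replace $y$ by $2y$ and advance in the cycle;
- if $y\in[1/2,3/4]$, replace $y$ by $2y-1$ and exit.

After $k$ doublings, $y=2^{k-N}(1+x)$, where $1<1+x\le3/2$. So exactly $N-1$ doublings occur. The exit restores $x$, and the exit state determines $N$ modulo $\mu$.

Insert identity transitions to remove self-loops, and add one from the halting state to a new final state. We now have states $1,\dots,\nu$ and transitions $(i,g,j)$ with $i\ne j$. Each $g$ is a continuous increasing semi-algebraic map from a compact subinterval of $[0,1]$ into $[0,1]$.

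Each pair (state, value) has at most one successor, and (final state, $1/2$) has none. The property of eventually reaching this pair is therefore the same at both ends of every transition. So reaching it remains undecidable when transitions may be used in both directions.

Use the coordinates $\xi=z_1-z_2$ and $\eta=z_1+z_2$ in the plane. For the $t$-th transition $(i,g,j)$, draw the two arcs
$$(\xi,\eta)=(3i+x,\ 3\nu t+x),\qquad(\xi,\eta)=(3j+g(x),\ 3\nu t+x),$$
with $x$ in the domain of $g$. Let $\Gamma$ be the union of all these arcs. Chords within an arc have slope at most $1$ in absolute value, and different arcs lie over disjoint compact intervals of the horizontal axis. So for some integer $K\ge2$, all chords of $\Gamma$ have slope less than $K$ in absolute value. Scale $\Gamma$ by a rational factor into $[-1,1]^2$.

Call two points of $\Gamma$ *linked* if they are joined by a finite sequence in $\Gamma$ whose consecutive terms share $\xi$ or $\eta$. Points sharing $\xi$ represent the same pair (state, value). Distinct points sharing $\eta$ represent the two ends of a transition. It is therefore undecidable whether a given rational point $\beta_s\in\Gamma$ is linked to a fixed rational point $\beta_g\in\Gamma$.

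### B. A passage that tests membership in the curve

For a compact set $C\subset\mathbb R^2$, let $H_\kappa(C)$ be the set of points $z$ having *witnesses* $c,c'\in C$ with
$$c'_2+\kappa|z_1-c'_1|\le z_2\le c_2-\kappa|z_1-c_1|. \tag{5}$$
This set is compact and contains $C$. From (5) we get
$$\kappa(|z_1-c_1|+|z_1-c'_1|)\le c_2-c'_2.$$
Hence $H_\kappa(C)=C$ if all chords of $C$ have slope less than $\kappa$ in absolute value. Also, if $\kappa$ is at least the height of $C$, both witnesses are within horizontal distance $1$ of $z$.

Let $w$ be the even piecewise linear function on $[-18,18]$ interpolating
$$w(0)=1,\quad w(7)=1+7K,\quad w(14)=1,\quad w(18)=-3.$$
Then $w(u)\le0$ exactly when $|u|\ge15$. Put
$$\pi(u)=(u,w(u)),\quad\Pi=\pi([-18,18]),\quad\kappa=7K+6,\quad\Omega=H_\kappa(\Gamma+\Pi).$$
The height of $\Gamma+\Pi$ is at most $\kappa$, and $H_\kappa(-\Pi)=-\Pi$.

**Lemma 5.** *If $b\in\Gamma$, then $b+\Pi\subset\Omega$. Conversely, if $b+\pi(u)\in\Omega$ for all $|u|\le15$, then $b\in\Gamma$.*

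*Proof.* The first assertion is immediate. For the second, $\Omega$ lies in the strip $|z_1|\le20$, so taking $u=\pm15$ gives $|b_1|\le5$.

Let $c=\beta+\pi(u)$, with $\beta\in\Gamma$, be the upper witness for $b+\pi(7)$. Then $|u-7|\le5+1+1=7$, so $w(u)=w(7)-K|u-7|$. By (5),
$$b_2\le\beta_2-K|u-7|-\kappa|b_1-\beta_1-(u-7)|\le\beta_2-K|b_1-\beta_1|.$$

The lower witness $\beta'+\pi(u')$ for $b+\pi(0)$ has $|u'|\le7$, so $w(u')=w(0)+K|u'|$. In the same way, $b_2\ge\beta'_2+K|b_1-\beta'_1|$. Thus $b\in H_K(\Gamma)=\Gamma$. ∎

### C. The scene

To describe the shapes, we use an integer unit of length so large that $\Omega$ and $\Pi$ lie in $(-\varepsilon,\varepsilon)^2$, with $\varepsilon=1/10$. For $C=-\Pi$ or $C=\Gamma+\Pi$, define
$$C^+(x)=\max\Big\{-\varepsilon,\ \max_{c\in C}\,(c_2-\kappa|x-c_1|)\Big\},$$
$$C^-(x)=\min\Big\{\varepsilon,\ \min_{c\in C}\,(c_2+\kappa|x-c_1|)\Big\}.$$
These functions are semi-algebraic, $\kappa$-Lipschitz and bounded by $\varepsilon$ in absolute value. Moreover,
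$$H_\kappa(C)=\{z:C^-(z_1)\le z_2\le C^+(z_1)\}.$$

A *spike* is a triangle of height $1$ with a horizontal base and sides of slope $\pm\kappa$. An upward spike lies below a $\kappa$-Lipschitz graph exactly when its apex does, and symmetrically for a downward spike. The bodies are as follows.

- **Outer object $O_1$.** Take the rectangle $Q=[-12,5]\times[-4,4]$ and attach spikes with apexes $(-10,\pm5)$. Remove the mouth $(0,3)\times(0,4]$ and, with $C=-\Pi$, the cavity
$$|x|<4,\qquad-2+C^-(x+2)<y<2+C^+(x+2).$$
- **Inner object $O_2$.** Take the bar $[-3,3]\times[-1,1]$. Attach spikes with apexes $(-2,\pm2)$ and the handle $[1,2]\times[1,4]$.
- **Obstacles.** With $C=\Gamma+\Pi$, these are the two subsets of the strip $|x+10|\le1$ given by
$$5+C^+(x+10)\le y\le6\qquad\text{and}\qquad-6\le y\le-5+C^-(x+10).$$
- **Robot.** This is a square of side $5$, with home position $[10,15]^2$.

Both objects are simple polygons with rational vertices. Let $a$ and $b$ be their respective translations. While $a$ and $b-a$ lie in $[-\varepsilon,\varepsilon]^2$, overlaps among objects and obstacles can occur only at the spikes. They are absent exactly when
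$$a\in\Omega\qquad\text{and}\qquad a-b=\pi(u)\ \text{ for some }u. \tag{6}$$
Since $\Omega$ and $\Pi$ are compact subsets of the open square, every admissible motion that starts in (6) stays in (6).

The robot is wider than the mouth, so it never enters the interior of $Q+a$. The top of the handle is at height $-w(u)$ above the top of $Q+a$. Hence the robot can touch $O_2$ only if $w(u)\le0$.

When $w(u)<0$, the robot can hold the top of the handle while touching nothing else. It can always hold the right side of $O_1$ while touching nothing else. It travels freely between these positions and home.

**Theorem 2.** *There is a fixed planar scene, with a square robot, two simple polygons as movable objects and two compact semi-algebraic obstacles, that has the following property. If the bodies translate, the objects may touch each other and the obstacles, and the robot carries one object at a time, then it is undecidable whether a manipulation path joins a given rational configuration to a fixed goal.*

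*Proof.* Return to the original unit of length. Start with $b=\beta_s$, $u=-18$ and the robot at home. Define the goal in the same way with $b=\beta_g$. We show that a manipulation path exists exactly when $\beta_s$ and $\beta_g$ are linked.

Suppose a path exists. The object $O_2$ moves only while $|u|\ge15$, and $a$ is fixed while it does. On the left end of $\Pi$, where $u\le-15$, such a motion has slope $1$ and conserves $\xi(b)$. On the right end it conserves $\eta(b)$.

To pass from one end to the other, $u$ must cross $[-15,15]$ with $b$ fixed. By (6) and Lemma 5, $b\in\Gamma$ at each crossing. There are finitely many crossings, by uniform continuity. The values of $b$ at the start, at the crossings and at the goal thus link $\beta_s$ to $\beta_g$.

Conversely, suppose that $b=\beta\in\Gamma$. By Lemma 5, the robot can give $u$ any value by carrying $O_1$. Let $\beta'\in\Gamma$ share $\xi$ with $\beta$. Since $|\beta_1-\beta'_1|\le2$, we can choose $u$ so that both $u$ and $u+\beta_1-\beta'_1$ lie in $[-18,-15)$. The robot then carries $O_2$ straight from $\beta$ to $\beta'$, and (6) holds throughout. If the two points share $\eta$, it uses the right end instead. Every linking sequence is realized in this way. ∎

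This robot has the kinematics shown to be stratified controllable in [6]. The scene is not regular, because the placements (6) do not form an analytic manifold.

## VII. Conclusion

For regular systems, the reachable sets can be computed exactly, in order of increasing rank, with no controllability test. Without regularity, two objects carried one at a time by a controllable robot already simulate a universal machine.

Theorem 1 does not address irreversible actions such as pushing, or transfers during which an object cannot be released. Theorem 2 relies on the objects being carried separately, and it leaves open the case of two objects that the robot may also carry together.
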